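\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\pot}{\operatorname{Pot}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}}
\newcommand{\ve}{\vec{e}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A Short Proof of the Equilibrium Structure of the Social Medium Selection Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the social medium selection game, each of $K$ identical players picks one of $J$ media. A player on a medium $j$ with load $x_j$ earns $N_j/x_j-\gamma_j$, where $N_j>0$. Lebeau, Touati, Altman and Abuzainab used M-concavity to show that the pure Nash equilibria are the global maximizers of the potential, and that their loads differ by at most one on each medium. We obtain both facts from the signs of the terms in a single sum. The argument is a classical multiplier argument, with the best payoff open to a newcomer as the multiplier. It also gives the exact number of equilibrium load vectors. The same multiplier yields short proofs of their results on adding a player and on the limit $K\to\infty$ with the media fixed.
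\end{abstract}

\section{Introduction}
Content creators who publish on the same medium share its audience. Each of them must therefore weigh the size of a medium against its crowding and its cost. Lebeau, Touati, Altman and Abuzainab~\cite{LTAA} model this choice as a congestion game in which a content cannot be split.

Their game may have several pure equilibria, and their central result describes how these are related: all of them maximize the potential globally, and any two have loads within one unit of each other on every medium~\cite[Thms.~3 and~4]{LTAA}. We call this the \emph{main theorem}. Its original proof establishes that the potential is M-concave, invokes Murota's theorem on local and global optima of such functions, and then examines the equality case of an exchange inequality. The purpose of this paper is to prove it directly.

\paragraph*{Related work}
The potential is due to Rosenthal~\cite{Ros}. The coincidence of equilibria and potential maximizers in games of this kind goes back at least to~\cite{Megen,Voor}. Sbabou, Smaoui and Ziad~\cite{SSZ} give a formula for all equilibria of monotone symmetric singleton congestion games, a class that contains the present game.

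For symmetric network games, inserting players greedily yields an equilibrium on series-parallel networks~\cite{FKS}. On extension-parallel networks every equilibrium optimizes the potential~\cite{Fot}, and the potential is M-convex~\cite{FGHPZ}. Groenland and Sch\"afer~\cite[Thm.~6, Prop.~16]{GS} relate equilibria, greedy outcomes and potential optima by inductions on the players and on the network. Our multiplier is, up to sign, their \emph{opportunity cost}.

The ideas closest to our proof come from resource allocation and apportionment. The optimality of an allocation that no unit transfer improves is Gross's criterion~\cite{Gross}; see also~\cite[Thm.~6.2]{NN}. Certifying a discrete optimum by a multiplier is Everett's method~\cite{Ev}. Rounding down quotients with a common divisor is the Jefferson--D'Hondt rule~\cite{BY}, whose link with harmonic sums is also known~\cite{BLS}. When all costs are equal, our description of the equilibria reduces to that rule.

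\paragraph*{Contributions of this paper}
The contribution is a proof; we claim no novelty for the ideas just listed. An equilibrium supplies its own multiplier in closed form. Once that multiplier is subtracted, the potential can be maximized term by term, and both halves of the main theorem come out of this one step (Theorem~\ref{thm:main}). There is no exchange between two load vectors, no sorting of payoffs, no induction on the players and no appeal to an outside theorem.

We also reprove, in a few lines each, the other structural results of~\cite{LTAA}:
\begin{itemize}
\item The tight bound on the number of equilibrium loads~\cite[Prop.~5]{LTAA} follows from an exact count, with no binomial convolution (Proposition~\ref{prop:count}).
\item The rule for adding a player~\cite[Thm.~7]{LTAA} is obtained without the potential (Theorem~\ref{thm:add}).
\item The limit for fixed media and many players~\cite[Thm.~9]{LTAA} is obtained for every sequence of pure equilibria, without following an algorithm or passing to a continuous relaxation (Theorem~\ref{thm:limit}).
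\end{itemize}

\section{Model and Notations}
There are $K\geq0$ players, called \emph{seeds}, and a set $\mathbb{J}=\{1,\dots,J\}$ of media, with $J\geq 1$. Medium $j$ has an audience $N_j>0$ and a cost $\gamma_j\in\mathbb{R}$. Every seed chooses one medium. If $n\geq1$ seeds choose $j$, each of them receives
\[
a_j(n)=\frac{N_j}{n}-\gamma_j ,
\]
which is strictly decreasing in $n$. The \emph{load} $x_j$ is the number of seeds on $j$. With $\mathbb{N}=\{0,1,\dots\}$, the load vectors form the finite set
\[
\D_K=\Bigl\{\vx\in\mathbb{N}^J \Bigm| \sum_j x_j=K\Bigr\}.
\]
All equilibria in this paper are pure. We write $\E_K\subseteq\D_K$ for the set of their load vectors, and $\ve_j$ for the $j$th unit vector.

The potential of~\cite{LTAA} is
\[
\pot(\vx)=\sum_j\sum_{n=1}^{x_j}a_j(n).
\]
A seed that moves from $i$ to $j\neq i$ changes both its own payoff and the potential by $a_j(x_j+1)-a_i(x_i)$. Hence every maximizer of $\pot$ on $\D_K$ lies in $\E_K$. In particular, $\E_K$ is not empty.

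\section{Analysis of the Potential}
\subsection{Nash equilibria and quotients}

\begin{definition}
The \emph{entry payoff} and the \emph{quotients} of $\vx\in\D_K$ are
\[
\lambda=\lambda(\vx)=\max_j a_j(x_j+1),
\qquad q_j=\frac{N_j}{\lambda+\gamma_j}.
\]
\end{definition}

Since $\lambda+\gamma_j\geq N_j/(x_j+1)>0$, the quotients are well defined and satisfy $0<q_j\leq x_j+1$.

A seed on medium $i$ has no profitable move exactly when $a_i(x_i)\geq a_j(x_j+1)$ for all $j\neq i$. For $j=i$ this inequality always holds. Therefore
\begin{equation}\label{eq:nash}
\vx\in\E_K\iff a_i(x_i)\geq\lambda(\vx)\text{ whenever }x_i>0.
\end{equation}
The inequality on the right rearranges to $x_i\leq q_i$, which is also true when $x_i=0$. So every $\vx\in\E_K$ satisfies
\begin{equation}\label{eq:round}
q_j-1\leq x_j\leq q_j\qquad\text{for all }j.
\end{equation}

\subsection{The main theorem}
The quotients of any one equilibrium determine all the equilibria.

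\begin{theorem}\label{thm:main}
Let $\vx\in\E_K$ have quotients $q_1,\dots,q_J$. For $\vy\in\D_K$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\vy\in\E_K$;
\item[(b)] $\vy$ maximizes $\pot$ globally on $\D_K$;
\item[(c)] $q_j-1\leq y_j\leq q_j$ for all $j$.
\end{enumerate}
In particular, $\|\vx-\vy\|_\infty\leq1$ for all $\vx,\vy\in\E_K$.
\end{theorem}

\begin{proof}
Let $\lambda=\lambda(\vx)$. For $\vy\in\D_K$, subtracting $\lambda$ from each of the $K$ terms of the potential gives
\begin{equation}\label{eq:key}
\pot(\vy)-\lambda K=\sum_j N_j\sum_{n=1}^{y_j}\Bigl(\frac1n-\frac1{q_j}\Bigr).
\end{equation}
The term of index $(j,n)$ has the sign of $q_j-n$. So the right side attains its maximum over all of $\mathbb{N}^J$ exactly when it contains every positive term ($y_j+1\geq q_j$ for all $j$) and no negative term ($y_j\leq q_j$ for all $j$). This is condition~(c).

By~\eqref{eq:round}, that maximum is attained at $\vx$, which lies in $\D_K$. Hence (b) and (c) are equivalent, and $\vx$ maximizes $\pot$ on $\D_K$. As $\vx$ was an arbitrary element of $\E_K$, (a) implies (b). We have already seen that (b) implies (a).

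Finally, if $\vy\in\E_K$, then $x_j$ and $y_j$ both lie in $[q_j-1,q_j]$, so $|x_j-y_j|\leq1$.
\end{proof}

\subsection{Number of equilibria}
By condition~(c), a load can vary between equilibria only if its quotient is an integer.

\begin{proposition}\label{prop:count}
Let $q_1,\dots,q_J$ be the quotients of some $\vx\in\E_K$. Put
\[
T=\{j\mid q_j\in\mathbb{N}\},\qquad r=K-\sum_j(\lceil q_j\rceil-1).
\]
Then
\[
|\E_K|=\binom{|T|}{r}\leq\binom{J}{\lfloor J/2\rfloor}.
\]
Equality holds when all media have the same audience and the same cost, and $K=\lfloor J/2\rfloor$.
\end{proposition}

\begin{proof}
The integers in $[q_j-1,q_j]$ are $\lceil q_j\rceil-1\geq0$ and, if $j\in T$, also $\lceil q_j\rceil$. By Theorem~\ref{thm:main}, an element of $\E_K$ is thus a choice of $r$ media of $T$ that take the larger value. This gives the count, and $\binom{|T|}{r}\leq\binom{J}{r}\leq\binom{J}{\lfloor J/2\rfloor}$.

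For identical media and $K=\lfloor J/2\rfloor$, place the seeds on distinct media. Some medium is empty, so $\lambda=N_1-\gamma_1$, which is also the payoff of every seed. By~\eqref{eq:nash} this is an equilibrium. All its quotients equal $1$, so $|T|=J$ and $r=\lfloor J/2\rfloor$.
\end{proof}

\section{Computing an Equilibrium}
The learning mechanism of~\cite{LTAA} lets the seeds arrive one at a time. Its correctness depends only on~\eqref{eq:nash}.

\begin{theorem}\label{thm:add}
For $\vx\in\E_K$ and $w\in\mathbb{J}$,
\[
\vx+\ve_w\in\E_{K+1}\iff w\in\argmax_j a_j(x_j+1).
\]
\end{theorem}

\begin{proof}
Suppose that $a_w(x_w+1)=\lambda(\vx)$. After the arrival, the seeds on $w$ receive $\lambda(\vx)$, and the others still receive at least $\lambda(\vx)$. Since $\lambda(\vx+\ve_w)\leq\lambda(\vx)$, condition~\eqref{eq:nash} holds for $\vx+\ve_w$. If instead $a_w(x_w+1)<\lambda(\vx)$, the newcomer gains by moving to a medium that attains $\lambda(\vx)$.
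\end{proof}

Starting from $\vec{0}\in\E_0$ and applying this rule $K$ times produces an element of $\E_K$ in $O(KJ)$ operations. This is Algorithm~2 of~\cite{LTAA}.

\section{Asymptotic Behavior}
We now fix the media and let $K$ grow. Put
\begin{align*}
\gamma_m&=\min_j\gamma_j, & d_j&=\gamma_j-\gamma_m,\\
G&=\{j\mid d_j=0\}, & N&=\sum_jN_j.
\end{align*}
By~\eqref{eq:round}, the loads follow the quotients, and the quotients depend only on $\lambda$. It is therefore enough to locate this one number.

\begin{theorem}\label{thm:limit}
Choose any $\vx^{(K)}\in\E_K$ for each $K\geq1$.
\begin{itemize}
\item If $j\notin G$, then for all large $K$,
\[
x^{(K)}_j=c_j:=\Bigl\lceil\frac{N_j}{\gamma_j-\gamma_m}\Bigr\rceil-1.
\]
\item If $w\in G$, then $x^{(K)}_w\to\infty$ and
\[
\frac{x^{(K)}_w}{\sum_{v\in G}x^{(K)}_v}\longrightarrow\frac{N_w}{\sum_{v\in G}N_v}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
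Write $\vx=\vx^{(K)}$ and $t=\lambda(\vx)+\gamma_m$. Then $t>0$ and $q_j=N_j/(t+d_j)$. Summing $x_j\leq q_j\leq N_j/t$ over $j$ gives
\[
0<t\leq N/K,
\]
so $t\to0$.

If $j\notin G$, then $q_j$ tends to $N_j/d_j$ and stays strictly below it. Since $c_j<N_j/d_j\leq c_j+1$, we have $c_j<q_j<c_j+1$ for all large $K$. Then~\eqref{eq:round} forces $x_j=c_j$.

If $w\in G$, multiplying~\eqref{eq:round} by $t$ gives $N_w-t\leq tx_w\leq N_w$. Thus $tx_w\to N_w>0$, and so $x_w\to\infty$. The limit of the ratio follows on multiplying its numerator and denominator by $t$.
\end{proof}

\section{A Numerical Example}
Consider the three media of~\cite[Fig.~1]{LTAA}, with audiences $(100,25,20)$ and costs $(2,1,1)$, and take $K=93$. At $\vx=(50,24,19)$ the entry payoff is $0$, and the seeds on the three media receive $0$, $1/24$ and $1/19$. Hence $\vx\in\E_{93}$. Its quotients are $(50,25,20)$, so $|T|=3$, $r=1$, and
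\[
\E_{93}=\{(50,24,19),(49,25,19),(49,24,20)\}.
\]
As $K$ grows, the first load settles at $99$, and the ratio of the other two tends to $5/4$.

\section{Conclusion}
At a pure equilibrium of this game, each load lies between $q_j-1$ and $q_j$, where $q_j=N_j/(\lambda+\gamma_j)$. Identity~\eqref{eq:key} shows that the same inequalities describe the maximizers of the potential. This proves the main theorem of~\cite{LTAA} without M-concavity. The argument requires that all seeds have the same payoff functions, so it does not cover the seed-dependent utilities that~\cite{LTAA} proposes for future work.

\end{document}
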